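\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I}
\newcommand{\eps}{\varepsilon}

\title{On Efficient Volatility Estimation of Potentially Nonstationary Jump-Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the exact asymptotic minimax risk, among all estimators, for the infinitesimal conditional variance of a jump-diffusion observed at high frequency. Harris recurrence is the only stability condition, and in the null recurrent case risk is measured conditionally on the local time. The limit laws of single and double smoothed estimators involve the fourth moment of the jumps. The efficiency bound involves a moment of order $10/3$ instead, and these estimators do not attain it. It is attained through a new form of double smoothing, in which the bandwidth applied to an increment depends on its size. The method also gives explicit optimal confidence bounds, and needs no fourth moment.
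\end{abstract}

\section{Introduction}

Pricing and risk measurement both require the variance of the next move of a rate or a price, given its present level. For interest rates much of this variance is due to jumps (Johannes \cite{joh}), and stationarity is hard to justify. This has led to a nonparametric theory for recurrent processes of the form
\begin{equation}\label{model}
dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t+\int y\,N(dt,dy),
\end{equation}
where the jump measure $N$ has compensator $\nu(X_{t-},dy)\,dt$. In the notation of Bandi and Nguyen \cite{bn}, $\nu(z,\cdot)$ is the image of $\lambda(z)\Pi$ under $c(z,\cdot)$, and $b$ is the drift between jumps. The object of interest is the volatility
\[
M^2(x)=\sigma^2(x)+\int y^2\,\nu(x,dy).
\]

Kernel averages of squared increments were studied in \cite{bn,joh}. Later work includes reweighting (Hanif, Wang and Lin \cite{hwl}), thresholding (Mancini and Ren\`o \cite{mr}, Park and Wang \cite{pw}) and projection estimators (Schmisser \cite{sch}). Ueltzh\"ofer \cite{uel} estimated the density of $\nu$. Song \cite{song} carried the double smoothing of Bandi and Phillips \cite{bp} over to (\ref{model}), with the aim of lowering the mean squared error at every level and for every process. That aim raises two questions. How small can the error be made? Which kind of second smoothing achieves it? Exact pointwise bounds are available for the drift of an ergodic diffusion (Galtchouk and Pergamenshchikov \cite{gp}), but we know of none for $M^2(x)$, even in the ergodic case.

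We answer both questions. Suppose, for instance, that the intensity of jumps of each size has relative curvature at most $B$ in the state, and let $L$ be the local time at $x$. We prove that estimating $M^2(x)$ is asymptotically exactly as hard as one fixed Gaussian white noise problem, with errors measured in the unit
\[
B^{1/5}\Big(\int|y|^{10/3}\nu(x,dy)\Big)^{3/5}L^{-2/5}.
\]
For smoothers that act on the state alone, once or twice, the corresponding unit is $(BM^2(x))^{1/5}(M^4(x)/L)^{2/5}$, where $M^4(x)=\int y^4\nu(x,dy)$. This is strictly larger and may be infinite. The gap is closed by smoothing an increment of size $y$ with a bandwidth proportional to $|y|^{2/3}$. No mixing or regular variation condition is used.

The white noise problem is the classical one of Sacks and Ylvisaker \cite{sy}, Donoho and Liu \cite{dl} and Fan \cite{fan}. Rescaling to a fixed problem follows Donoho and Low \cite{dlow}, and our criterion for confidence bounds is that of Armstrong and Koles\'ar \cite{ak}. Bandwidths attached to individual observations are familiar from density estimation (Abramson \cite{abr}). Gaussian limits under heavy tails were obtained for a trend by Peng and Yao \cite{py} and for a drift by Mies \cite{mies}. Both rely on symmetry, which squared increments do not have.

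Section 2 gives the estimator, the assumptions and the results. Section 3 contains the lemmas and the proofs.

\section{Technical assumptions and large sample properties}

We observe $X_{i\Delta}$, $0\le i\le n$, with $\Delta=\Delta_n$ and $T=n\Delta$. Put $D_i=X_{(i+1)\Delta}-X_{i\Delta}$ for $i<n$. Fix a level $x$ and let $I=[x-1,x+1]$. For $k>2$ write $M^k(x)=\int|y|^k\nu(x,dy)$. The notation $Z_n\asymp_P d_n$ means that $Z_n/d_n$ and $d_n/Z_n$ are bounded in probability.

The smoothness class is described by a given $C^1$ function $B$ on $\R$ with $\inf B>0$ and $\sup|yB'(y)/B(y)|<\infty$. The main case is that of constant $B$. Define
\[
\omega(y)=\Big(\frac{y^2}{B(y)}\Big)^{1/3},\qquad \iota(y)=|y|^{10/3}B(y)^{1/3},\qquad \I=\int\iota(y)\,\nu(x,dy).
\]
The reason for this choice of $\omega$ is the identity
\begin{equation}\label{key}
y^4/\omega=y^2B\omega^2=B^2\omega^5=\iota .
\end{equation}
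Its first three members will govern variance, bias and Fisher information.

The first smoothing averages over small cells. Let $\hat H=\Delta\,\#\{i<n:|X_{i\Delta}-x|\le1/2\}$, and let $\eps$ be the largest power of two not exceeding $\min(1/4,\hat H^{-1/2})$. For integers $|j|\le1/(2\eps)$ put
\[
C_j=\big[x+(j-\tfrac12)\eps,\;x+(j+\tfrac12)\eps\big),\qquad m_j=\#\{i<n:X_{i\Delta}\in C_j\}.
\]
The second smoothing uses a \emph{kernel}, by which we mean a compactly supported Lipschitz function $K$ with $\int tK(t)\,dt=0$. With $K_h=h^{-1}K(\cdot/h)$, define
\begin{equation}\label{est}
\hat M(K,h)=\sum_j\frac1{m_j\Delta}\sum_{i:\,X_{i\Delta}\in C_j}D_i^2\int_{C_j}K_{h\omega(D_i)}(z-x)\,dz .
\end{equation}
The local time, the constant $\I$ and the bandwidth are estimated by
\[
\hat L=\frac{m_0\Delta}{\eps},\qquad \hat\I=\frac1{m_0\Delta}\sum_{i:\,X_{i\Delta}\in C_0}\iota(D_i),\qquad \hat h=(\hat\I\hat L)^{-1/5}.
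\]
Undefined expressions are set to zero. The unit of error and its estimate are
\[
r=\I^{3/5}\hat L^{-2/5},\qquad \hat r=\hat\I^{3/5}\hat L^{-2/5}.
\]

To express uniformity we let the model depend on $n$. The constant $R$ and the measure $Q$ below do not depend on $n$, and they need not be known.

\begin{ass}\label{a1}
The functions $b$ and $\sigma$ are locally Lipschitz, $|b(z)|+|\sigma(z)|\le R(1+|z|)$, and $\nu(z,\R)\le R$. On $[x-2,x+2]$ the function $\sigma^2$ is $R$-Lipschitz and at least $1/R$. The process is Harris recurrent, its invariant measure charges $I$, and it starts at a point $X_0\in I$.
\end{ass}

\begin{remark}
The process can be built by thinning a Poisson process of rate $R$ and running the diffusion between jumps. Observations before the first one in $I$ do not enter (\ref{est}), which is why we start the clock in $I$.
\end{remark}

\begin{ass}\label{a2}
There is a finite measure $Q$ on $\R\setminus\{0\}$ with $\int y^2dQ<\infty$ such that $\nu(z,dy)=f(z,y)Q(dy)$ for $z\in I$. Here $0\le f\le R$, each $f(\cdot,y)$ is $R$-Lipschitz and has a derivative $f'(x,y)$ at $x$, and
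\begin{equation}\label{taylor}
|f(z,y)-f(x,y)-(z-x)f'(x,y)|\le B(y)f(x,y)(z-x)^2+R|z-x|^3 .
\end{equation}
\end{ass}

\begin{remark}
This is the second order Taylor class of \cite{sy,fan}, imposed on each jump size. It covers any fixed jump law of finite variance with a positive $C^3$ intensity, with constant $B$. It also covers Student jumps of finite variance (constant $B$) and Gaussian jumps ($B$ a multiple of $1+y^4$) whose location and scale are $C^3$ in the state. It excludes atoms that move with the state. We call a model \emph{interior} if (\ref{taylor}) holds with $\vartheta B$ in place of $B$ for some $\vartheta<1$.
\end{remark}

\begin{ass}\label{a3}
The occupation time $H(I)=\int_0^T1_I(X_t)\,dt$ tends to infinity in probability, and $\Delta H(I)^2=O_P(1)$.
\end{ass}

\begin{ass}\label{a4}
$\int\iota\,dQ<\infty$ and $\I\ge1/R$.
\end{ass}

\begin{remark}
Assumption \ref{a3} is weaker than the sampling condition in \cite{song}. For constant $B$, Assumption \ref{a4} allows $M^4(x)=\infty$.
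\end{remark}

A sequence of models and sampling schemes is \emph{admissible} if it satisfies Assumptions \ref{a1}--\ref{a4} for some $R$ and $Q$. It may be indexed by a subsequence of the integers.

\begin{theorem}[Limit distribution]\label{t1}
Consider an admissible sequence.

(i) We have $\hat\I/\I\to1$ in probability, and $\hat L\asymp_Pd_n$ for some constants $d_n\to\infty$.

(ii) Take any such $d_n$ and any kernels $K^0,\dots,K^m$. Every subsequence has a further subsequence along which
\[
\bigg(\frac{\hat L}{d_n},\Big(\frac{\hat M(K^i,\hat h)-M^2(x)\int K^i}{r}\Big)_{i\le m}\bigg)\Rightarrow
\bigg(\Xi,\Big(\int K^ig_\Xi\,dt+\int K^i\,d\mathcal W\Big)_{i\le m}\bigg).
\]
Here $\mathcal W$ is a two-sided Brownian motion independent of $\Xi$, and $g_\Xi$ is a function determined by $\Xi$ with $|g_\Xi(t)|\le t^2$.

(iii) If the model is fixed, each $f(\cdot,y)$ is twice differentiable at $x$, and $\int K=1$, then
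\[
\sqrt{\hat h\hat L}\,\big(\hat M(K,\hat h)-M^2(x)-\hat h^2\Gamma\big)\Rightarrow N\Big(0,\ \I\int K(t)^2dt\Big),
\]
where $\Gamma=\frac12\int t^2K(t)\,dt\int y^2\omega(y)^2f''(x,y)\,Q(dy)$.
\end{theorem}

The main result says that no other use of the data does better. Consider the problem of estimating $\theta_0$ from
\begin{equation}\label{wn}
dY(t)=\big(\theta_0+\theta_1t+g(t)\big)dt+d\mathcal W(t),\quad t\in\R,\qquad \theta\in\R^2,\quad |g(t)|\le t^2 .
\end{equation}
Let $\ell\ge0$ be a continuous loss function with finite limits at $\pm\infty$. Write $\mathcal R(\ell)=\inf_{\hat\theta}\sup_{\theta,g}E\,\ell(\hat\theta-\theta_0)$ for the minimax risk in (\ref{wn}). It depends on $\ell$ only. Estimators may be randomized throughout.

Under null recurrence the amount of information $\hat L/d_n$ can stay random in the limit, so we assess risk given its value. A \emph{weight} is a sequence $\phi_n=\phi(\hat L/d_n)$, where $\phi\ge0$ is bounded and continuous, $\hat L\asymp_Pd_n$, and $\liminf E\phi_n>0$. We write $E^\phi Z=E(\phi_nZ)/E\phi_n$, and $P^\phi$ for the corresponding probability. The choice $\phi=1$ gives the ordinary risk.

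\begin{theorem}[Efficiency bound]\label{t2}
Let $\eta>0$.

(i) There is an estimator $\hat M^*$, depending only on $x$, $B$, $\ell$ and $\eta$, such that for every admissible sequence and every weight
\[
\limsup_nE^\phi\,\ell\Big(\frac{\hat M^*-M^2(x)}{r}\Big)\le\mathcal R(\ell)+\eta .
\]
It uses the data only through $\hat r$ and finitely many statistics $\hat M(K,\hat h)$.

(ii) Fix any interior model and a sampling scheme satisfying Assumptions \ref{a1}--\ref{a4}. Let $\tilde M$ be any estimator, possibly using the whole path on $[0,T]$. Then there are, along a subsequence, an admissible sequence and a weight such that
\[
\liminf_nE^\phi\,\ell\Big(\frac{\tilde M-M^2(x)}{r}\Big)\ge\mathcal R(\ell)-\eta .
\]
This sequence is contiguous to the fixed model. It differs from it only by a uniformly vanishing change of $f$ on a shrinking neighbourhood of $x$.

(iii) Suppose instead that the fixed interior model satisfies Assumptions \ref{a1}--\ref{a3} and has $\I=\infty$. For every estimator and every $A>0$ there is such a sequence of perturbations, satisfying Assumptions \ref{a1}--\ref{a3}, with
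$\limsup_nP(|\tilde M-M^2(x)|>A\hat L^{-2/5})\ge1/3$.
\end{theorem}

\begin{cor}[Stationary case]\label{c1}
Suppose the fixed model in Theorem \ref{t2}(ii) is positive Harris recurrent, with invariant density $p(x)$ at $x$. Then the conclusion holds with $\phi=1$ and with $r$ replaced by $\I^{3/5}(Tp(x))^{-2/5}$.
\end{cor}

For confidence bounds, both the optimal constant and the optimal procedure are explicit. Let $z_q$ be the standard normal $q$-quantile and $K^E(t)=\frac34(1-t^2)_+$.

\begin{cor}[Optimal confidence bounds]\label{c2}
Let $0<\alpha<\beta<1$, $d=z_{1-\alpha}+z_\beta$ and $a=(15d^2/64)^{1/5}$. Put
\[
\underline M=\hat M(K^E_a,\hat h)-\hat r\Big(\frac{a^2}5+z_{1-\alpha}\sqrt{\frac3{5a}}\Big).
\]
For every admissible sequence and every weight,
\[
\liminf_nP^\phi\big(\underline M\le M^2(x)\big)\ge1-\alpha,\qquad
\liminf_nP^\phi\big(M^2(x)-\underline M\le2a^2r\big)\ge\beta .
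\]
No statistic has both properties with a smaller constant in place of $2a^2$.
\end{cor}

\begin{remark}[Comparison with earlier estimators]
The double smoothed estimator of \cite{song}, with kernel $K$ and bandwidth ratio $\varphi$, is reported to have bias constant $\varphi^2\int t^2K+\frac13$ and variance constant $\frac14\int\big(\int_{(z-1)/\varphi}^{(z+1)/\varphi}K\big)^2dz$. These are the second moment and the squared $L^2$ norm of $K_\varphi*\frac121_{[-1,1]}$. To first order it is therefore a single smoother with this convolved kernel.

Now let $B$ be constant, and let both $\sigma^2(z)$ and $\nu(z,\cdot)$ be proportional to $1+B(z-x)^2$ on $I$. For a single smoother with a density $K$ as kernel, the limit law in \cite{bn} has bias $h^2BM^2(x)\int t^2K$ and variance $M^4(x)\int K^2/(h\hat L)$. The best bandwidth gives the asymptotic mean squared error
\[
c_K\,(BM^2(x))^{2/5}\big(M^4(x)/\hat L\big)^{4/5},\qquad c_K=5\cdot4^{-4/5}\Big(\int t^2K\Big)^{2/5}\Big(\int K^2\Big)^{4/5}.
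\]
By Theorem \ref{t1}, the estimator (\ref{est}) with the same kernel, suitably rescaled, has asymptotic mean squared error at most $c_Kr^2$ over the whole class. For equal accuracy it needs only the fraction
\[
\frac{M^{10/3}(x)^{3/2}}{M^2(x)^{1/2}M^4(x)}\le\Big(1-\frac{\sigma^2(x)}{M^2(x)}\Big)^{1/2}<1
\]
of the local time. The first inequality is H\"older's, and it is strict unless all jumps have the same absolute size. If jumps carry half of the variance, the fraction is $0.64$ for centred Gaussian jumps and $0.59$ for Laplace jumps. For Student jumps it tends to zero as the degrees of freedom decrease to four.
\end{remark}

\begin{remark}
In general $\mathcal R(\ell)$ has no known closed form, and our proof that $\hat M^*$ exists is not constructive. For squared error the best linear rule in (\ref{wn}) is a rescaled $K^E$, with risk $c_{K^E}\approx0.576$, and nonlinear rules gain at most $20\%$ \cite{dl,fan}. So (\ref{est}) with this kernel is a natural choice in practice. We do not address adaptation to $B$. In the null recurrent case the lower bound concerns conditional risk only.
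\end{remark}

\section{Detailed proof}

We take $x=0$. The letters $c,C$ denote positive constants that do not depend on $n$. We write $\|\cdot\|$ for the norm of $L^2(\R)$, $H(J)=\int_0^T1_J(X_t)dt$, and $\tilde N(dt,dy)=N(dt,dy)-\nu(X_{t-},dy)dt$. Lemmas \ref{l1} and \ref{l2} use only Assumptions \ref{a1} and \ref{a3}.

\subsection{Some technical lemmas with proofs}

Let $\tau_0=0$ and $\tau_{k+1}=\inf\{t\ge\tau_k+1:X_t=X_0\}$. The next proof shows that these times are finite, so they cut the path into i.i.d.\ cycles. Put
\[
\pi(q)=E\int_0^{\tau_1}q(X_t)dt,\qquad\kappa=\min\{k:\tau_k\ge T\},\qquad v=\frac T{E(\tau_1\wedge T)},\qquad h=v^{-1/5}.
\]
Note that $(vh)^{-1/2}=h^2$. The number $v$ is a deterministic equivalent of the kind used by L\"ocherbach and Loukianova \cite{ll}.

\begin{lemma}\label{l1}
Let $J\subset I$ be an interval.

(a) $c|J|\le\pi(J)\le C|J|$ and $E(\int_0^{\tau_1}1_J(X_t)dt)^2\le C|J|^2$.

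(b) There is $s=s_n\in[c,C]$ such that $|\pi(J)/|J|-s|\le C\rho$ whenever $J\subset[-\rho,\rho]\subset I$.

(c) $E\kappa\le2v$, and $E\int_0^Tq(X_t)dt\le2v\pi(q)$ for $q\ge0$. For $|q|\le1_J$,
\[
E\Big(\int_0^Tq(X_t)dt-\kappa\pi(q)\Big)^2+E\Big(\int_T^{\tau_\kappa}1_J(X_t)dt\Big)^2\le Cv|J|^2 .
\]

(d) $v\to\infty$, $\kappa\asymp_Pv$ and $\Delta v^2=O(1)$.
\end{lemma}

\begin{proof}
Integrate twice a continuous majorant of $1_J$ of integral $2|J|$, and multiply by a fixed cutoff. This gives $F\in C^2$, supported in $[-2,2]$, with $|F|+|F'|\le C|J|$ and $F''\ge1_J-C|J|$. It\^o's formula yields $E_z\int_0^11_J(X_t)dt\le C|J|$ for all $z$. By the Markov property, the second moment of this integral is at most $2(C|J|)^2$.

With probability $e^{-R}$, independently of $W$, the dominating Poisson process has no point in $[0,1]$. Until it leaves $[-2,2]$, the diffusion without jumps is a bi-Lipschitz image of a Brownian motion whose clock has speed in $[c,C]$. Positivity of the killed heat kernel now gives two bounds, uniformly in $z\in I$. First, $E_z\int_0^11_J(X_t)dt\ge c|J|$. Second, any given point of $I$ is hit before time one with probability at least $c$.

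Put $S_1=0$ and $S_{k+1}=\inf\{t\ge S_k+1:X_t\in I\}$. These times are finite by recurrence. We call the intervals $[S_k,S_k+1)$ with $S_k<\tau_1$ the \emph{blocks} of the cycle. They cover its visits to $I$. The hitting bound gives $P(S_k<\tau_1)\le(1-c)^{k-2}$. Hence $\tau_1<\infty$, and (a) follows from Minkowski's inequality.

For (b), take $J,J'\subset[-\rho,\rho]$ and choose $F$ with $F''=1_J/|J|-1_{J'}/|J'|$ and $|F'|\le1_{[-\rho,\rho]}$. The oscillation of $F$ is at most $2\rho$. Apply the It\^o--Meyer formula on each block, stopped at $\tau_1$. The boundary, drift and jump terms have total expectation $O(\rho)$, so $|\pi(\sigma^2F'')|\le C\rho$. Since $\sigma^2$ is Lipschitz and bounded below, $|\pi(F'')|\le C\rho$. This implies (b).

The first $\kappa$ cycle lengths, each truncated at $T$, sum to at most $2T$. Wald's identity gives $E\kappa\le2v$ and then the bound for $q\ge0$. Wald's second identity and (a) give $E(\int_0^{\tau_\kappa}q-\kappa\pi(q))^2\le Cv|J|^2$. The squared occupation time of $J$ in cycle $\kappa$ is at most the sum of these squares over the first $\kappa$ cycles, whose mean is at most $Cv|J|^2$. This proves (c).

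Markov's inequality for the truncated lengths gives $P(\kappa\le k)\le k/v$. Since $EH(I)\le Cv$, Assumption \ref{a3} forces $v\to\infty$. Thus $\kappa\asymp_Pv$, and $H(I)\asymp_Pv$ by (c). This proves (d).
\end{proof}

Under regular variation, results like the next one are classical; see H\"opfner and L\"ocherbach \cite{hl}. We need a version without that condition and for varying models.

\begin{lemma}\label{l2}
Let $\Phi_n(z,y)$ be uniformly bounded, vector valued, and zero for $|z|>Ch$. Suppose that $h^{-1}\iint\Phi_n\Phi_n^\top\nu(z,dy)\pi(dz)\to\Sigma$ and $\kappa/v\Rightarrow\Lambda$. Then
\[
\Big(\frac\kappa v,\ h^2\int_0^T\!\!\int\Phi_n(X_{t-},y)\tilde N(dt,dy)\Big)\Rightarrow(\Lambda,\sqrt\Lambda\,\mathcal N),
\]
where $\mathcal N\sim N(0,\Sigma)$ is independent of $\Lambda$. The predictable variation of the second component is $(\kappa/v)\Sigma+o_P(1)$.
\end{lemma}

\begin{proof}
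The last claim follows from Lemma \ref{l1}(c). Let $\xi_k$ be $h^{-1/2}$ times the stochastic integral over cycle $k$. These vectors are i.i.d.\ and centred, and their covariance tends to $\Sigma$. The Burkholder--Rosenthal inequality and Lemma \ref{l1}(a) give $E|\xi_1|^4\le C/h=o(v)$. By Lemma \ref{l1}(c) the integral over $(T,\tau_\kappa]$ is negligible. It remains to treat $v^{-1/2}\sum_{k\le\kappa}\xi_k$.

Enlarge the probability space so that $\tau_k-\tau_{k-1}=q(U_k)$, with $q\ge0$ nonincreasing, $U_k$ uniform on $(0,1)$, and $(\xi_k,U_k)$ i.i.d. Choose $m\to\infty$ with $m^3(1+E|\xi_1|^4)=o(v)$, and resample as follows.
\begin{itemize}
\item If $U_k\le m/v$, keep $U_k'=U_k$ and draw $\xi_k'$ afresh from the law of $\xi_1$ given $U_1>m/v$.
\item Otherwise keep $\xi_k'=\xi_k$ and draw $U_k'$ afresh, uniformly on $(m/v,1)$.
\end{itemize}
Then the $U_k'$ are i.i.d.\ uniform and independent of the sequence $(\xi_k')$. By H\"older's inequality, for fixed $A$,
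\begin{equation}\label{xi}
E\sum_{k\le Av}|\xi_k-\xi_k'|\le Av(E|\xi_1|^4)^{1/4}(m/v)^{3/4}+CAm=o(\sqrt v).
\end{equation}

Define $\kappa'$ from the lengths $q(U_k')$. Let $F_a(t)=\#\{k\le av:U_k\le t\}$, and define $F'_a$ likewise. The process $F_a(t)/t$ is a martingale as $t$ decreases. Doob's inequality gives
\[
\sup_{t\ge m/v}\Big|\frac{F_a(t)}{avt}-1\Big|=O_P(m^{-1/2}),
\]
and the same holds for $F_a'$. Moreover $F_a=F_a'$ on $[0,m/v]$. So for $a<a'$, with probability tending to one, $F_a\le F'_{a'}$ and $F_a'\le F_{a'}$ everywhere. Since $q$ is nonincreasing and nonnegative, $\kappa\le av$ then implies $\kappa'\le a'v$, and $\kappa'\le av$ implies $\kappa\le a'v$. A finite grid of values of $a$ shows that $(\kappa-\kappa')/v\to0$ in probability.

By Donsker's theorem for arrays and (\ref{xi}), the process $a\mapsto v^{-1/2}\sum_{k\le av}\xi_k'$ converges to a Brownian motion with covariance $\Sigma$. It is independent of $\kappa'$. Evaluating it at $\kappa/v=\kappa'/v+o_P(1)$ and using (\ref{xi}) again finishes the proof.
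\end{proof}

For bounded, compactly supported $K$ put $\Psi_j^K(y)=y^2\int_{C_j}K_{h\omega(y)}(z)dz$. Note that $\hat M(K,ah)=\hat M(K_a,h)$. Below, ``uniformly in $a$'' refers to compact subsets of $(0,\infty)$.

\begin{lemma}\label{l3}
Under Assumptions \ref{a1}--\ref{a3} we have $\hat H\asymp_Pv$. Let $\eps$ be replaced by deterministic powers of two of exact order $v^{-1/2}$. Then $\hat L=\kappa s(1+o_P(1))$ and, for every kernel $K$, uniformly in $a$,
\begin{equation}\label{disc}
\hat M(K,ah)=\sigma^2(0)\int K+\sum_j\frac1{H(C_j)}\int_0^T\!\!\int1_{C_j}(X_{t-})\Psi_j^{K_a}(y)N(dt,dy)+o_P(h^2).
\end{equation}
If Assumption \ref{a4} also holds, then $\hat\I-\I=o_P(1)$.
\end{lemma}

\begin{proof}
Let $\delta=v^{-19/20}$, so that $\delta/\eps=o(h^2)$. Consider the event that, for every $t\le T$ with $X_t\in I$, the interval $[t,t+\Delta]$ contains at most one jump, and $X$ stays within $\delta$ of $X_t$ until time $t+\Delta$ or its next jump, whichever comes first. This fails on a given block with conditional probability at most $C\Delta+C\Delta^{-1}e^{-c\delta^2/\Delta}$. The first $\kappa$ cycles contain $O(v)$ blocks on average, and $v\le C\Delta^{-1/2}$. So the event has probability tending to one, and we work on it.

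The cells lie in $[-3/4,3/4]$. Hence a continuous piece of path of duration at most $\Delta$ that ends in a cell starts in $I$ and has net displacement at most $\delta$. In particular, a jump from a cell is the only jump in its sampling step, and it starts within $\delta$ of the preceding observation.

\emph{Counts.} Let $\partial_j$ be the $\delta$-neighbourhood of the endpoints of $C_j$. There are $O(1/\eps)$ cells, so Lemma \ref{l1}(c) gives
\begin{equation}\label{cells}
\sum_j\Big(\frac{H(C_j)}{\kappa\pi(C_j)}-1\Big)^2=O_P\Big(\frac1{v\eps}\Big)=o_P(1),\qquad\max_jH(\partial_j)=O_P(v\delta).
\end{equation}
Counting by blocks, only $O_P(v)$ steps contain both a jump and a visit to $I$. Thus $|m_j\Delta-H(C_j)|\le H(\partial_j)+O_P(v\Delta)$ uniformly in $j$, and
\begin{equation}\label{counts}
\max_j|m_j\Delta/H(C_j)-1|=O_P(\delta/\eps).
\end{equation}
With Lemma \ref{l1}(b) this proves the claim on $\hat L$. The same count for $[-1/2,1/2]$ gives $\hat H\asymp_Pv$.

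\emph{Steps without a jump.} Here $|D_i|\le\delta$, so $h\omega(D_i)=o(\eps)$ and $\Psi_j^{K_a}(D_i)=1_{\{j=0\}}D_i^2\int K$. Given $X_{i\Delta}=z\in C_0$, the variable $D_i^21_{\{\text{no jump}\}}$ has mean $\Delta\sigma^2(z)+O(\Delta^{3/2})$ and second moment $O(\Delta^2)$. By Lenglart's inequality these steps contribute $\sigma^2(0)\int K+O_P(\eps+\sqrt\Delta)$.

\emph{Steps with a jump.} The definition of $\Psi_j$ and the boundedness of $y\omega'/\omega$ give
\begin{equation}\label{psi}
\sum_j\sup_a|\Psi_j^{K_a}(y)|\le Cy^2,\qquad|\partial_y\Psi_j^{K_a}(y)|\le C|y| .
\end{equation}
Suppose step $i$ starts in a cell and has exactly one jump, which starts in $I$ and has size $y_i$. By linear growth, the conditional means of $(D_i-y_i)^2$ and $y_i^2$, each multiplied by the indicator of this event, are $O(\Delta^2)$ and $O(\Delta)$. There are $O_P(v/\Delta)$ steps starting in the cells. Summing over those with a jump,
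\begin{equation}\label{dy}
\sum(D_i-y_i)^2=O_P(v\Delta),\qquad\sum|D_i-y_i|(|D_i|+|y_i|)=O_P(v\sqrt\Delta).
\end{equation}
All denominators are of order $v\eps$. So replacing $D_i$ by $y_i$ costs $O_P(\sqrt\Delta/\eps)$. Replacing $1_{C_j}(X_{i\Delta})$ by $1_{C_j}(X_{t-})$ affects only jumps from $\partial_j$, and costs $O_P(\delta/\eps)$ by (\ref{psi}) and $EH(\partial_j)\le Cv\delta$. The resulting sum is $O_P(1)$ even with absolute values and suprema over $a$ taken inside. By (\ref{counts}), replacing $m_j\Delta$ by $H(C_j)$ therefore costs $O_P(\delta/\eps)$. This proves (\ref{disc}).

\emph{The estimator $\hat\I$.} On steps without a jump, $\iota(D_i)\le C\delta D_i^2$. On the others, $\max|D_i-y_i|=o_P(1)$ by (\ref{dy}), and $|\iota'|\le C(1+\iota)$. The same replacements therefore give
\[
\hat\I=H(C_0)^{-1}\int_0^T\!\!\int1_{C_0}(X_{t-})\iota(y)N(dt,dy)+o_P(1).
\]
The compensator contributes $\I+O(\eps)$. For fixed $k$, the martingale part over $|y|\le k$ contributes $O_P((v\eps)^{-1/2})$. The part over $|y|>k$, divided by $v\eps$, has absolute mean at most $C\int_{|y|>k}\iota\,dQ$. Let $k\to\infty$.
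\end{proof}

The last lemma concerns (\ref{wn}). Write $Y(K)=\int K\,dY$. A \emph{simple rule} has the form
\[
Y(K^E)+F\big(Y(K^1),\dots,Y(K^m)\big),
\]
where $F$ is bounded and continuous and the $K^i$ are kernels of integral zero. A \emph{strict signal} is a function $G\in C_c^\infty(\R)$ with $|G(t)-G(0)-tG'(0)|\le\vartheta t^2$ for some $\vartheta<1$. The proof combines the minimax theorem with the flat prior argument of Girshick and Savage \cite{gs}.

\begin{lemma}\label{l4}
Let $\eta>0$. Some finite random mixture of simple rules has maximal risk at most $\mathcal R(\ell)+\eta$ in (\ref{wn}). Some prior on finitely many strict signals has Bayes risk at least $\mathcal R(\ell)-\eta$ for estimating $G(0)$ from $dY=G\,dt+d\mathcal W$.
\end{lemma}

\begin{proof}
The set $\mathcal G=\{g:|g(t)|\le t^2\}$ is compact and metrizable for weak convergence in $L^2$ on bounded intervals. The risk of a simple rule does not depend on $\theta$ and is continuous on $\mathcal G$. Let $\mathcal R^*\ge\mathcal R(\ell)$ be the infimum of the maximal risk over finite mixtures. Their risk functions form a convex subset of $C(\mathcal G)$ disjoint from the open convex set $\{u:\max u<\mathcal R^*\}$. By separation there is a prior on $\mathcal G$ under which every simple rule has average risk at least $\mathcal R^*$. Draw $g$ from this prior.

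Choose countably many kernels $K^i$ of integral zero such that, for each integer $A$, those supported in $[-A,A]$ are dense in the orthogonal complement of $\{1,t\}$ in $L^2[-A,A]$. Put $V=(Y(K^i))_{i\ge1}$ and $U=(Y(K^E),Y(5tK^E))$. The pair $(U,V)$ determines $Y$. Also $U=\theta+\xi$, where $(\xi,V)$ does not involve $\theta$. Every measurable function of $V$ is a limit in probability of bounded continuous functions of finitely many coordinates. Hence
\begin{equation}\label{equiv}
E\,\ell(\xi_0+F(V))\ge\mathcal R^*\quad\text{for all measurable }F .
\end{equation}

Let $\theta$ be independent and uniform on $[-k,k]^2$. As $k\to\infty$, the law of $(U,\xi,V)$ is within $o(1)$ in total variation of the law under which $U$ is uniform on $[-k,k]^2$ and independent of $(\xi,V)$. The error of any estimator is $\xi_0+(\hat\theta(U,V)-U_0)$. Conditioning on $U$ and using (\ref{equiv}), we see that the Bayes risk is at least $\mathcal R^*-o(1)$. Thus $\mathcal R^*=\mathcal R(\ell)$, which is the first claim.

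Fix $k$ large. Take $A$ such that $|\theta_0+\theta_1t|\le t^2$ for $|t|\ge A$ and $\theta\in[-k,k]^2$. Setting the signal to zero outside $[-A,A]$ keeps it in the model with the same $\theta$. It cannot lower the Bayes risk, since it replaces part of the data by pure noise. Multiply the truncated signal by $\vartheta<1$, write it as $\vartheta(\theta_0+\theta_1t)+t^2u(t)$, and mollify $u$ on a bounded set. This approximates it by strict signals, both in $L^2$ and in the estimand. These changes alter the Bayes risk arbitrarily little, because $\ell$ is bounded and uniformly continuous and total variation is bounded by the $L^2$ distance of signals. By separability the prior can be made finite in the same way.
\end{proof}

\subsection{The proof of Theorem \ref{t1}}

Since $\hat H\asymp_Pv$, with probability arbitrarily close to one $\eps$ takes one of boundedly many deterministic values of order $v^{-1/2}$. So (i) follows from Lemma \ref{l3}, with $d_n=v$. We next derive an expansion whose leading terms do not involve $\eps$. For the same reason, we may take $\eps$ deterministic in doing so. In (\ref{disc}) split $N$ into its compensator and $\tilde N$.

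\medskip\noindent\textbf{Bias.}
Let $I_\eps\supset[-1/2,1/2]$ be the union of the cells. Since $f$ is Lipschitz, the compensator contributes
\[
\iint y^2K_{ah\omega(y)}(z)f(z,y)1_{I_\eps}(z)\,dz\,Q(dy)+O(\eps).
\]
By (\ref{taylor}) we can write, for all real $z$,
\[
f(z,y)1_{I_\eps}(z)=f(0,y)+zf'(0,y)+\rho_1(z,y)+\rho_2(z,y),
\]
where $|\rho_1|\le B(y)f(0,y)z^2$ and $|\rho_2|\le Cz^2\min(1,|z|)$. We take $\rho_1=0$ for $|z|>1/2$, so that $\rho_1$ does not depend on $\eps$.

Substitute $z=ht\omega(y)$. The constant term gives $(M^2(0)-\sigma^2(0))\int K$. The linear term vanishes. The term $\rho_2$ gives at most $Ch^2\int\iota\min(1,h\omega)\,dQ=o(h^2)$. The term $\rho_1$ gives $h^2\int K_a\gamma_n$, where, by (\ref{key}),
\[
\gamma_n(t)=h^{-2}\int y^2\rho_1(ht\omega(y),y)\,Q(dy)\quad\text{satisfies}\quad|\gamma_n(t)|\le\I t^2 .
\]

\medskip\noindent\textbf{Stochastic term.}
Put
\[
\mathcal S_j(K)=\int_0^T\!\!\int1_{C_j}(X_{t-})\Psi_j^K(y)\,\tilde N(dt,dy),\qquad
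\mathcal M(K)=\int_0^T\!\!\int y^2(1_IK_{h\omega(y)})(X_{t-})\,\tilde N(dt,dy).
\]
The Cauchy--Schwarz inequality and (\ref{key}) give $\sum_j\Psi_j^K(y)^2\le\eps h^{-1}\iota(y)\|K\|^2$. By Lemma \ref{l1},
\begin{equation}\label{var}
\sum_jE\mathcal S_j(K)^2\le Cv\eps^2h^{-1}\|K\|^2,\qquad E\mathcal M(K)^2\le Cvh^{-1}\|K\|^2 .
\end{equation}
These functionals are linear in $K$, and (\ref{var}) applies to $\partial_aK_a$ as well as to $K_a$. By Sobolev's inequality in $a$, the resulting orders of magnitude hold uniformly in $a$, and the normalized processes are stochastically equicontinuous.

By (\ref{cells}), (\ref{var}) and the Cauchy--Schwarz inequality,
\[
\sum_j\frac{\mathcal S_j(K_a)}{H(C_j)}=\frac1\kappa\sum_j\frac{\mathcal S_j(K_a)}{\pi(C_j)}+o_P(h^2).
\]
For fixed $y\ne0$ we have $h\omega(y)\to0$ and $\eps/(h\omega(y))\to0$. So the cell averages of $K_{ah\omega(y)}$ approximate this function with vanishing relative $L^2$ error. Lemma \ref{l1}(b) and dominated convergence, with majorant $C\iota$, show that $\sum_j\mathcal S_j(K_a)/\pi(C_j)-\mathcal M(K_a)/s$ has variance $o(v/h)$. The $\mathcal S_j$ are orthogonal, so (\ref{var}) gives equicontinuity for this difference too. Altogether, uniformly in $a$,
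\begin{equation}\label{exp}
\hat M(K,ah)=M^2(0)\int K+h^2\int K_a\gamma_n+\frac{\mathcal M(K_a)}{\kappa s}+o_P(h^2).
\end{equation}

\medskip\noindent\textbf{Limit distribution.}
Pass to a subsequence along which $s$, $\I$ and $v/d_n$ converge, $\kappa/v\Rightarrow\Lambda\in(0,\infty)$, and $\gamma_n\to\gamma$ weakly in $L^2$ on bounded intervals. We keep the letters $s$ and $\I$ for the limits.

Restrict the integrand of $h\mathcal M(K)$ to $1/k\le|y|\le k$. It then satisfies the conditions of Lemma \ref{l2}, for all $k$ along a diagonal subsequence. The normalized variance of the discarded part is at most $C$ times the $Q$-integral of $\iota$ over the discarded sizes. Let $k\to\infty$. By Lemma \ref{l1}(b) and (\ref{key}), the limiting covariance for kernels $K,\tilde K$ is $s\I\int K\tilde K$. So, jointly with $\hat L/v\Rightarrow s\Lambda$, jointly over finitely many kernels, and as processes in $a$,
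\[
h^{-2}\Big(\hat M(K,ah)-M^2(0)\int K\Big)\Rightarrow\int K_a\gamma+\sqrt{\frac\I{s\Lambda}}\int K_a\,d\mathcal W ,
\]
with $\mathcal W$ independent of $\Lambda$.

Now $\hat h/h\Rightarrow a:=(\I s\Lambda)^{-1/5}$ and $r/h^2\Rightarrow\I a^2$. Evaluate at this $a$, divide by $\I a^2$, and use Brownian scaling given $\Lambda$. The noise level becomes $(\I s\Lambda a^5)^{-1/2}=1$. This proves (ii), with $g_\Xi(t)=\gamma(at)/(\I a^2)$.

In the setting of (iii), dominated convergence gives $\gamma(t)=\frac12t^2\int y^2\omega^2f''(0,y)\,dQ$ along every subsequence. Also $r/\hat h^2\to\I$ and $r^2\hat h\hat L\to\I$ in probability. So (iii) follows from (ii).\qed

\subsection{The proof of Theorem \ref{t2}}

\noindent\textbf{Upper bound.}
Draw a simple rule from the mixture in Lemma \ref{l4} and set
\[
\hat M^*=\hat M(K^E,\hat h)+\hat r\,F\big(\hat M(K^1,\hat h)/\hat r,\dots,\hat M(K^m,\hat h)/\hat r\big).
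\]
Start from a subsequence that attains the upper limit in (i), and apply Theorem \ref{t1}. Given $\Xi$, the limit of $(\hat M^*-M^2(0))/r$ is the error of the mixed rule in (\ref{wn}) at $g=g_\Xi$. Its conditional risk is at most $\mathcal R(\ell)+\eta$. This proves (i).

\medskip\noindent\textbf{The least favourable models.}
Now $v$, $s$ and $\pi$ refer to the fixed interior model. Pass to a subsequence with $\kappa/v\Rightarrow\Lambda$, so that $\hat L/v\Rightarrow s\Lambda$. Fix finitely many strict signals $G$, a number $u>0$ and a large $k$. Put
\[
\mathcal E=\{y:1/k\le|y|\le k,\ f(0,y)\ge1/k\},\qquad\I_k=\int_{\mathcal E}\iota\,d\nu(0,\cdot),\qquad h_*=(\I_kuv)^{-1/5}.
\]
Note that $\I_k\uparrow\I$ as $k\to\infty$. Let $\chi$ be smooth with values in $[0,1]$, equal to zero on $[-1,1]$ and to one outside $[-2,2]$. Let $\rho(z,y)=f(z,y)-f(0,y)-zf'(0,y)$. For $z\in I$ and $y\in\mathcal E$ define
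\[
f_G(z,y)=f(0,y)+zf'(0,y)+\chi\Big(\frac z{A_0h_*}\Big)\rho(z,y)+f(0,y)B(y)h_*^2\omega(y)^2\,G\Big(\frac z{h_*\omega(y)}\Big),
\]
where $A_0$ is a large constant. Leave the rest of the model unchanged. Then $e_G=f_G/f-1$, taken to be zero where nothing was changed, is $O(h^2)$ uniformly and vanishes for $|z|>Ch$.

We check (\ref{taylor}) for $y\in\mathcal E$. Let $\vartheta<1$ serve for the fixed model and for all the signals. For $|z|\le A_0h_*$ the Taylor remainder of $f_G$ is at most $\vartheta B(y)f(0,y)z^2$. For larger $|z|$ the value of $G$ is zero, and the remainder is at most $(\vartheta+C/A_0)B(y)f(0,y)z^2+R|z|^3$. Since $f_G(0,y)=f(0,y)(1+O(h^2))$, condition (\ref{taylor}) holds for large $A_0$ and $n$. The other bounds in Assumptions \ref{a1} and \ref{a2} hold with a larger $R$.

The perturbed process is also recurrent. A cycle of the fixed model spends finite time in $I$, so its law is equivalent to the perturbed law up to $\tau_1$ on the event that this time is finite. That event has perturbed probability one, by the block argument of Lemma \ref{l1}. Hence perturbed cycles end almost surely. The dynamics outside $I$ are unchanged, so $I$ is still reached from every point.

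By (\ref{key}), the perturbed volatility is
\begin{equation}\label{target}
M_G^2(0)=M^2(0)+\I_kh_*^2\,G(0).
\end{equation}
By (\ref{key}) and Lemma \ref{l1}(b), for two signals $G$ and $\tilde G$,
\begin{equation}\label{dist}
v\iint(e_G-e_{\tilde G})^2\,\nu(z,dy)\pi(dz)=(1+o(1))\,vs\,\I_kh_*^5\|G-\tilde G\|^2\longrightarrow\frac su\|G-\tilde G\|^2 .
\end{equation}

Let $Z_{G,n}$ be the likelihood ratio of the path on $[0,T]$ with respect to the fixed model. Girsanov's theorem for random measures \cite[Chapter III]{js} gives
\[
\log Z_{G,n}=\iint\log(1+e_G)\,dN-\iint e_G\,d\nu\,dt
=\iint e_G\,d\tilde N-\frac12\iint e_G^2\,d\nu\,dt+o_P(1).
\]
The remainder is negligible because $\sup|e_G|\to0$ and $E\iint e_G^2\,d\nu\,dt=O(1)$. Apply Lemma \ref{l2} to $\Phi_n=(e_G/h^2)_G$, along a subsequence on which the covariances converge. Jointly with $\hat L/v$, we get
\[
Z_{G,n}\Rightarrow Z_G=\exp\big(\sqrt\Lambda\,\mathcal N_G-\tfrac12\Lambda\Sigma_{GG}\big).
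\]
Since $E(Z_G\mid\Lambda)=1$, the perturbed models are contiguous to the fixed one, and $\hat L/v\Rightarrow s\Lambda$ under each of them. They inherit Assumption \ref{a3} by contiguity. They also satisfy Assumption \ref{a4} if the fixed model does.

Given $\Lambda$, the $Z_G$ are the likelihood ratios of a finite Gaussian shift experiment. Such an experiment is determined by its pairwise distances. By (\ref{dist}) it is equivalent to observing
\begin{equation}\label{lim}
dY=\sqrt{s\Lambda/u}\;G\,dt+d\mathcal W .
\end{equation}

\medskip\noindent\textbf{Lower bound.}
Use the prior $(p_G)$ of Lemma \ref{l4}, with $\eta/4$ in place of $\eta$. Choose $u>0$ in the support of $s\Lambda$. Take $d_n=v$ and a function $\phi$ supported in a small neighbourhood of $u$, with $\phi(u)>0$.

Let $\tilde\theta=(\tilde M-M^2(0))/(\I_kh_*^2)$. By (\ref{target}), the normalized error under $G$ is $\varrho\,(\tilde\theta-G(0))$, where
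\[
\varrho=(1+o(1))(\I_k/\I)^{3/5}\big(\hat L/(uv)\big)^{2/5}.
\]
For large $k$ and a small neighbourhood, $\varrho$ is as close to one as we wish on $\{\phi_n>0\}$. Since $\ell$ has limits at infinity, we can arrange that $\sup_t|\ell(\varrho t)-\ell(t)|\le\eta/4$ there.

The function $\mathcal B(z)=\inf_t\sum_Gp_Gz_G\,\ell(t-G(0))$ is continuous and nonnegative. By Fatou's lemma,
\[
\liminf_n\sum_Gp_GE_G\big[\phi_n\,\ell(\tilde\theta-G(0))\big]\ge E\big[\phi(s\Lambda)\,\mathcal B((Z_G)_G)\big].
\]
The conditional mean of $\mathcal B((Z_G)_G)$ given $\Lambda$ is the Bayes risk in (\ref{lim}). It is continuous in $\Lambda$, so it exceeds $\mathcal R(\ell)-\eta/2$ when $s\Lambda$ is near $u$. Finally $E_G\phi_n\to E\phi(s\Lambda)>0$ for each $G$. So some $G$ satisfies (ii) along a subsequence.

\medskip\noindent\textbf{The case $\I=\infty$.}
Take $u=1$ and two strict signals $\pm G$ with $G(0)>0$. Scale $G$ down until the two laws of $(\Lambda,Y)$ in (\ref{lim}) are within $0.1$ in total variation. This choice does not depend on $k$. By (\ref{target}) the two volatilities differ by $2G(0)\I_k^{3/5}v^{-2/5}$. For large $k$ this exceeds $2A\hat L^{-2/5}$ with limiting probability at least $0.9$. On that event an estimator cannot be within $A\hat L^{-2/5}$ of both values. So the two error probabilities have a sum of at least $0.8-o(1)$, which proves (iii).\qed

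\subsection{The proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{c1}]
For each interval $J\subset I$, the ratio $H(J)/T$ tends to the invariant probability of $J$, and $H(J)/\kappa\to\pi(J)$. So $\kappa/T$ tends to a positive constant. By Lemmas \ref{l1}(b) and \ref{l3}, $\hat L/T\to p(x)$ in probability, and by contiguity this also holds under the perturbations. Hence $\Lambda$ is degenerate, and the weight used above converges to a positive constant.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c2}]
In Theorem \ref{t1}(ii) the kernel $K^E_a$ has conditional bias at most $a^2/5$ in absolute value and variance $3/(5a)$. Both properties follow, because $2a^2/5+d\sqrt{3/(5a)}=2a^2$.

Suppose a statistic $\underline M'$ had both properties with a constant $c_0<2a^2$. The signal $(a^2-t^2)_+$ belongs to (\ref{wn}) and has norm $d/2$. As in Lemma \ref{l4}, shrink and smooth it to a strict signal $G$ with $2G(0)>c_0$ and $2\|G\|<d$. Consider the perturbations by $\pm G$, with $k$ large and $\phi$ concentrated near $u$ as in the lower bound.

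The event $\{\underline M'>M^2_{-G}(0)\}$ has $P^\phi$-probability at most $\alpha+o(1)$ under $-G$. By (\ref{target}) it has $P^\phi$-probability at least $\beta-o(1)$ under $G$. On the support of $\phi$, however, the two signals in (\ref{lim}) are at distance at most some $d'<d$. The Neyman--Pearson lemma then bounds the limiting power by $P(N(0,1)\le d'-z_{1-\alpha})<\beta$. This is a contradiction.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{abr} I. S. Abramson, On bandwidth variation in kernel estimates: a square root law, \emph{Ann. Statist.} 10 (1982).
\bibitem{ak} T. B. Armstrong and M. Koles\'ar, Optimal inference in a class of regression models, \emph{Econometrica} 86 (2018).
\bibitem{bn} F. M. Bandi and T. H. Nguyen, On the functional estimation of jump-diffusion models, \emph{J. Econometrics} 116 (2003).
\bibitem{bp} F. M. Bandi and P. C. B. Phillips, Fully nonparametric estimation of scalar diffusion models, \emph{Econometrica} 71 (2003).
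\bibitem{dl} D. L. Donoho and R. C. Liu, Geometrizing rates of convergence, III, \emph{Ann. Statist.} 19 (1991).
\bibitem{dlow} D. L. Donoho and M. G. Low, Renormalization exponents and optimal pointwise rates of convergence, \emph{Ann. Statist.} 20 (1992).
\bibitem{fan} J. Fan, Local linear regression smoothers and their minimax efficiencies, \emph{Ann. Statist.} 21 (1993).
\bibitem{gp} L. I. Galtchouk and S. M. Pergamenshchikov, Efficient pointwise estimation based on discrete data in ergodic nonparametric diffusions, arXiv:1411.0515.
\bibitem{gs} M. A. Girshick and L. J. Savage, Bayes and minimax estimates for quadratic loss functions, \emph{Proc. Second Berkeley Symp.} (1951).
\bibitem{hwl} M. Hanif, H. Wang and Z. Lin, Reweighted Nadaraya--Watson estimation of jump-diffusion models, \emph{Sci. China Math.} 55 (2012).
\bibitem{hl} R. H\"opfner and E. L\"ocherbach, Limit theorems for null recurrent Markov processes, \emph{Mem. Amer. Math. Soc.} 161 (2003).
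\bibitem{js} J. Jacod and A. N. Shiryaev, \emph{Limit Theorems for Stochastic Processes}, 2nd ed., Springer, 2003.
\bibitem{joh} M. Johannes, The statistical and economic role of jumps in continuous-time interest rate models, \emph{J. Finance} 59 (2004).
\bibitem{ll} E. L\"ocherbach and D. Loukianova, On Nummelin splitting for continuous time Harris recurrent Markov processes and application to kernel estimation for multi-dimensional diffusions, \emph{Stochastic Process. Appl.} 118 (2008).
\bibitem{mr} C. Mancini and R. Ren\`o, Threshold estimation of Markov models with jumps and interest rate modeling, \emph{J. Econometrics} 160 (2011).
\bibitem{mies} F. Mies, Estimation of state-dependent jump activity and drift for Markovian semimartingales, arXiv:1811.06351.
\bibitem{pw} J. Y. Park and B. Wang, Nonparametric estimation of jump diffusion models, \emph{J. Econometrics} 222 (2021).
\bibitem{py} L. Peng and Q. Yao, Nonparametric regression under dependent errors with infinite variance, \emph{Ann. Inst. Statist. Math.} 56 (2004).
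\bibitem{sy} J. Sacks and D. Ylvisaker, Linear estimation for approximately linear models, \emph{Ann. Statist.} 6 (1978).
\bibitem{sch} \'E. Schmisser, Non parametric estimation of the diffusion coefficients of a diffusion with jumps, \emph{Stochastic Process. Appl.} 129 (2019).
\bibitem{song} Y. Song, On double smoothed volatility estimation of potentially nonstationary jump-diffusion model, arXiv preprint, February 2018.
\bibitem{uel} F. A. J. Ueltzh\"ofer, On non-parametric estimation of the L\'evy kernel of Markov processes, \emph{Stochastic Process. Appl.} 123 (2013).
\end{thebibliography}

\end{document}
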